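# Global and optimal convergence orders of subspace acceleration for the Crawford number and related eigenvalue optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner, Lu, and Vandereycken proved that the basic subspace method for maximizing the smallest eigenvalue of an analytic Hermitian family $H(\theta)$ has local order $1+\sqrt2$, provided that the optimal eigenvalue is simple and the maximum is nondegenerate. For a unique interior maximizer, we prove explicit orders from every starting point. The maximum may be degenerate, and the optimal eigenvalue may have any multiplicity as long as the eigenvalue is simple at nearby points. At a multiple eigenvalue with nonzero one-sided derivatives, the order is $\sqrt3$. For a matrix of norm at most one with Crawford number $\gamma>0$ and spectral gap $\delta>0$ at the optimal angle, $\log_{1+\sqrt2}\ln(1/\varepsilon)+O(\ln(4/(\gamma\delta)))$ eigenvectors give accuracy $\varepsilon$. Finally, the orders $1+\sqrt2$ and $\sqrt3$ are optimal. In large dimension, no deterministic algorithm using smallest eigenpairs of $H(\theta)$ and a bounded number of matrix-vector products per eigenpair has a higher worst-case order.

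**Key words.** subspace acceleration, eigenvalue optimization, Crawford number, multiple eigenvalue, order of convergence, lower bound

**AMS subject classifications.** 65F15, 65Y20, 90C26

## 1. Introduction

Subspace methods for eigenvalue optimization project a large parameter-dependent matrix onto the eigenvectors computed so far and optimize the projected problem. Their cost is dominated by the large eigenvector computations, so the natural question is how many of these are needed.

A standard application is the Crawford number of $A\in\mathbb C^{n\times n}$,
$$\gamma(A)=\min\{|v^HAv|:\|v\|=1\}.$$
Write $A=S+\imath K$ with $S,K$ Hermitian. If $\gamma(A)>0$, then [2]
$$\gamma(A)=\max_\theta\lambda_{\min}(H(\theta)),\qquad H(\theta)=S\cos\theta+K\sin\theta. \tag{1}$$

Kangal, Meerbergen, Mengi, and Michiels [5] proved global convergence of the basic subspace method, and superlinear convergence for one parameter at a simple, nondegenerate optimum. Kressner, Lu, and Vandereycken [8, Thms. 2.3 and 2.4] obtained the order $1+\sqrt2$ for iterates near such an optimum. Their experiments suggest that this order is tight, and that convergence at a multiple eigenvalue is slower but at least linear. For multiple eigenvalues, Kangal and Mengi [6] generalized the method so that it also adds eigenvectors of neighboring eigenvalues. They proved quadratic convergence of this variant when all coalescing eigenvalues have nonzero one-sided derivatives. In a different cost model, Friedland and Vinzant [3] showed that semidefinite programming approximates $\gamma(A)$ in polynomial time.

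**Contributions.** We analyze the unmodified method, with one eigenvector per step, in exact arithmetic.

In section 2 we assume only that the maximizer is unique and interior, and that the smallest eigenvalue is simple in a punctured neighborhood of it. Theorem 2.2 gives an explicit order for every such problem and every starting point. At a kink with nonzero one-sided derivatives the order is $\sqrt3$. Two eigenvectors thus yield order three, whereas [6] proves order two for a step that uses at least two.

In section 3 we turn to positive Crawford numbers. Theorem 3.3 gives a linear rate with no condition on multiplicities. In the simple case, it also shows that the order $1+\sqrt2$ sets in after a number of steps that is logarithmic in $1/\gamma(A)$ and in the inverse gap.

Theorem 3.4 is the converse. It proves the tightness observed in [8] in the worst-case sense, for all deterministic algorithms with the access described in the abstract. It does the same for $\sqrt3$.

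## 2. Univariate Hermitian eigenvalue optimization

Let $\Omega$ be a compact interval, and let $H(\theta)\in\mathbb C^{n\times n}$ be Hermitian and real analytic near $\Omega$. We consider
$$\varphi_*=\max_{\theta\in\Omega}\varphi(\theta),\qquad \varphi(\theta)=\lambda_{\min}(H(\theta)). \tag{2}$$
Norms are Euclidean or spectral. For a subspace $\mathcal V$, put
$$\varphi(\theta;\mathcal V)=\min\{x^HH(\theta)x: x\in\mathcal V,\ \|x\|=1\}.$$

**Algorithm 1** (subspace method [5, 8]). Choose $\theta_0\in\Omega$. For $k=0,1,\dots$:

1. Compute a unit eigenvector $v_k$ of $H(\theta_k)$ for $\varphi(\theta_k)$, and set $\mathcal V_k=\operatorname{span}\{v_0,\dots,v_k\}$.
2. Let $\theta_{k+1}$ be any global maximizer of $\varphi(\cdot;\mathcal V_k)$ on $\Omega$, and let $\varphi_{k+1}$ be the maximum.
3. Stop if $\theta_{k+1}$ equals an earlier iterate.

Thus $\varphi_k$ costs $k$ eigenvectors. We begin with some standard facts.

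**Lemma 2.1.**

(a) *$\varphi_1\ge\varphi_2\ge\dots\ge\varphi_*$.*

(b) *For $i<j$, $\ \varphi_j\le v_i^HH(\theta_j)v_i\le\varphi(\theta_i)+\|H(\theta_j)-H(\theta_i)\|$.*

(c) *If $\theta$ is an interior local maximizer of $\varphi(\cdot;\mathcal V)$, some unit vector $x\in\mathcal V$ satisfies $x^HH(\theta)x=\varphi(\theta;\mathcal V)$ and $x^HH'(\theta)x=0$.*

*Proof.* Parts (a) and (b) follow from the definitions. In (c), the right and left derivatives of $\varphi(\cdot;\mathcal V)$ are the minimum and maximum of $x^HH'(\theta)x$ over the minimizing unit vectors. The former is nonpositive, the latter is nonnegative, and these vectors form a connected set. ∎

By (a) and (b), the algorithm stops only at an exact solution. All bounds below refer to the iterates produced up to that point.

### 2.1. Orders of convergence

Assume that (2) has a unique maximizer $\theta_*$ and that it is interior. Translate it to $\theta_*=0$.

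Let $N(r)$ be the largest number of iterates with $|\theta_k|>r$ in any run. By Lemma 2.1(a) and (b), any two such iterates are at least $\Delta(r)/\Lambda$ apart, where $\Lambda=\max_\Omega\|H'\|$ and $\Delta(r)=\varphi_*-\sup_{|\theta|>r}\varphi(\theta)>0$. Hence
$$N(r)\le1+\Lambda|\Omega|/\Delta(r). \tag{3}$$

By Rellich's theorem [7, Chap. II], the eigenvalues and an orthonormal eigenbasis of $H$ can be chosen analytic near $0$. So there are analytic eigenpairs $(\mu_\pm,u_\pm)$ with $\varphi=\mu_\pm$ for small $\pm\theta\ge0$. Let $m_\pm$ be the order of the zero of $\varphi_*-\mu_\pm$ at $0$, which is finite by uniqueness. For sufficiently large $\Gamma\ge3$, the following hold on $I=[-1/\Gamma,1/\Gamma]\subset\Omega$.

* **(A1)** $\|H\|,\|H'\|\le\Gamma$ and $\|u_\pm\|=1$. Moreover, $u_\pm$ extend analytically to the closed complex disc of radius $1/\Gamma$, with $\|u_\pm\|\le\Gamma$ there.
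* **(A2)** $\varphi(\theta)=\mu_\pm(\theta)\le\varphi_*-|\theta|^{m_\pm}/\Gamma$ for $\pm\theta\ge0$.

If $\varphi(0)$ is simple, we take $u_+=u_-$. Then $m=m_+=m_-$ is even, and after increasing $\Gamma$ we also have:

* **(S)** On $I$, the two smallest eigenvalues differ by at least $1/\Gamma$, and $|\varphi'(\theta)|\ge|\theta|^{m-1}/\Gamma$.

For a multiple eigenvalue we use instead:

* **(M)** The eigenvalue $\varphi(\theta)$ is simple for $\theta\in I\setminus\{0\}$.

Condition (M) holds for large $\Gamma$ unless $\mu_+$ or $\mu_-$ is a multiple eigenvalue identically in $\theta$. It does not restrict the multiplicity at $0$.

**Theorem 2.2** (global orders). *Let (2) have the unique interior maximizer $\theta_*=0$, and let $\Gamma$ satisfy (A1) and (A2). There is $k_0\le N(\Gamma^{-7})+C$, with $C$ depending only on $m_\pm$, such that every run of Algorithm 1 has the following properties.*

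(a) *If $\varphi(0)$ is simple and $\Gamma$ satisfies (S), then*
$$0\le\varphi_k-\varphi_*\le\exp(-\sigma_m^{\,k-k_0})\quad(k\ge k_0),\qquad \sigma_m=\frac{m+\sqrt{m^2+4m-4}}{2(m-1)}.$$
*The same bound holds for $|\theta_k|$, except for at most $N(\Gamma^{-7})$ indices.*

(b) *If (M) holds, then*
$$0\le\varphi_k-\varphi_*\le\exp(-\rho^{\,k-k_0})\quad(k\ge k_0),\qquad \frac1{\ln\rho}=\frac1{\ln(1+2/m_+)}+\frac1{\ln(1+2/m_-)}.$$
*The same bound holds for $\min_{i\le k}|\theta_i|$. If both one-sided derivatives of $\varphi$ at $0$ are nonzero, then $\rho=\sqrt3$.*

**Remark 2.3.** We have $\sigma_2=1+\sqrt2$ and $\sigma_4\approx1.549$. A run that stays in a small interval around $\theta_*$, as assumed in [8], is also a run on that interval. So the order proved in [8] is the case $m=2$ of (a). By (3), the dimension $n$ does not enter the bound on $k_0$, and the estimates are not consequences of finite termination.

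### 2.2. Proof of Theorem 2.2

The proof in [8] interpolates the eigenvalue and needs the reduced function to be analytic, which can fail at a multiple eigenvalue. We interpolate the eigenvector instead, as is done in reduced basis analysis [4, 11].

Let $(\mu,u)$ be one of the pairs $(\mu_\pm,u_\pm)$, and set
$$\kappa=\Gamma^{-4},\qquad r=\kappa/(3\Gamma).$$
For $t\in[-r,r]$ and a subspace $\mathcal V$, write $\alpha_0=\operatorname{dist}(u(t),\mathcal V)$ and $\alpha_1=\operatorname{dist}(u'(t),\mathcal V)$.

**Lemma 2.4** (Ritz estimates). *We have $\varphi(t;\mathcal V)\le\mu(t)+4\Gamma\alpha_0^2$. If (S) holds and $t$ is a local maximizer of $\varphi(\cdot;\mathcal V)$, then*
$$|\varphi'(t)|\le8\Gamma^2\alpha_0\alpha_1+24\Gamma^3\alpha_0^2 .$$

*Proof.* Put $G=H-\mu I$ and evaluate everything at $t$. Then $Gu=0$ and $\|G\|,\|G'\|\le2\Gamma$. The projection $p$ of $u$ onto $\mathcal V$ satisfies
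$$p^HGp=(u-p)^HG(u-p)\le2\Gamma\alpha_0^2,\qquad \|p\|^2=1-\alpha_0^2.$$
This proves the first claim if $\alpha_0^2\le1/2$. Otherwise it follows from $\|G\|\le2\Gamma$.

For the second claim, take $x$ from Lemma 2.1(c) and write $x=\beta u+y$ with $y\perp u$. The number $\xi=x^HGx=y^HGy$ is at most $4\Gamma\alpha_0^2$, so (S) gives $\|y\|\le2\Gamma\alpha_0$. Since $G'u=-Gu'$, we have $u^HG'u=0$ and
$$-\varphi'(t)=x^HG'x=-2\operatorname{Re}(\beta\,y^HGu')+y^HG'y. \tag{4}$$
Let $p_1$ be the projection of $u'$ onto $\mathcal V$. As $x$ is a Ritz vector, $y^HGp_1=x^HGp_1=\xi\,x^Hp_1$. Cauchy's estimate gives $\|u'\|\le2\Gamma^2$. Therefore
$$|y^HGu'|\le2\Gamma\|y\|\alpha_1+\xi\|u'\|\le4\Gamma^2\alpha_0\alpha_1+8\Gamma^3\alpha_0^2.$$
Insert this and $|y^HG'y|\le8\Gamma^3\alpha_0^2$ into (4). ∎

**Lemma 2.5** (eigenvector interpolation). *Let $t_0,\dots,t_k\in[-r,r]$ be distinct, with $u(t_i)\in\mathcal V$. Suppose that $|t-t_i|\le2rb_i$, where $1\ge b_0\ge\dots\ge b_k>0$. Then*
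$$\alpha_0\le2\Gamma\kappa^{k+1}b_0\cdots b_k,\qquad \alpha_1\le2\Gamma^2(k+2)\kappa^kb_0\cdots b_{k-1}.$$

*Proof.* The polynomial interpolating $u$ at the $t_i$ takes values in $\mathcal V$, and so does its derivative. By Hermite's formula, the interpolation error is $P(t)R(t)$, where
$$P(t)=\prod_{i=0}^k(t-t_i),\qquad R(t)=\frac1{2\pi\imath}\oint_{|z|=1/\Gamma}\frac{u(z)\,dz}{P(z)(z-t)}.$$
The contour is at distance at least $3/(4\Gamma)$ from $[-r,r]$. Hence
$$\|R(t)\|\le\tfrac43\Gamma(4\Gamma/3)^{k+1},\qquad \|R'(t)\|\le\tfrac43\Gamma(4\Gamma/3)^{k+2}.$$
Also $|P(t)|\le(2r)^{k+1}b_0\cdots b_k$ and $|P'(t)|\le(k+1)(2r)^kb_0\cdots b_{k-1}$. Both claims follow because $2r\cdot4\Gamma/3\le\kappa$. ∎

**Lemma 2.6** (nearby iterates). *In case (a) of Theorem 2.2, let $t_0,t_1,\dots$ be the subsequence of iterates with $|\theta_k|\le\Gamma^{-7}$, and put $\tau=\sigma_m$. In case (b), fix a sign, let $t_0,t_1,\dots$ be the iterates with $0<\pm\theta_k\le\Gamma^{-7}$, and put $m=m_\pm$ and $\tau=1+2/m$. In both cases,*
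$$|t_k|\le r\exp(-c\tau^k),\qquad c=\min\{\tau^{-m},(\tau-1)/3\}.$$

*Proof.* Put $d_i=|t_i|/r$, so that $d_i\le1/3$. The point $t_{k+1}$ maximizes $\varphi(\cdot;\mathcal V)$ for one of the subspaces of the algorithm. The points $t_0,\dots,t_k$ are distinct and the smallest eigenvalue is simple at each of them, so $\mathcal V$ contains $u(t_0),\dots,u(t_k)$.

Suppose that $1\ge b_0\ge\dots\ge b_k>0$ and $b_i\ge\max\{d_i,d_{k+1}\}$. Then Lemma 2.5 applies at $t=t_{k+1}$. In case (a), we combine it with Lemma 2.4, (S), and $1/r\le\Gamma^6$ to get
$$d_{k+1}^{\,m-1}\le32(k+5)\,\Gamma^{6m-8k-4}\,b_k\prod_{i<k}b_i^2.$$
In case (b), (A2) and Lemma 2.4 give $|t|^m/\Gamma\le\varphi_*-\mu(t)\le\varphi(t;\mathcal V)-\mu(t)\le4\Gamma\alpha_0^2$, and hence
$$d_{k+1}^{\,m}\le16\,\Gamma^{6m-8k-4}\,b_k^2\prod_{i<k}b_i^2.$$
Set $(a,p)=(1,m-1)$ in case (a) and $(a,p)=(2,m)$ in case (b). Since $\Gamma\ge3$, both cases yield
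$$d_{k+1}^{\,p}\le e^{-1}b_k^a\prod_{i<k}b_i^2\qquad(k\ge m). \tag{5}$$
In both cases $p\tau=a+2/(\tau-1)$. So the numbers $\varepsilon_i=\exp(-c\tau^i)$ satisfy
$$\varepsilon_k^a\prod_{i<k}\varepsilon_i^2=e^{2c/(\tau-1)}\varepsilon_{k+1}^p\le e^{2/3}\varepsilon_{k+1}^p. \tag{6}$$

We prove $d_i\le\varepsilon_i$ by induction. For $i\le m$, it holds because $\varepsilon_i\ge e^{-1}$. Suppose that it holds up to some $k\ge m$ but fails at $k+1$. Then $d_{k+1}=\varepsilon_{k+1}^s$ with $0<s<1$. The choice $b_i=\varepsilon_i^s$ is admissible, and (5) and (6) give $d_{k+1}^{\,p}\le e^{-1/3}d_{k+1}^{\,p}$, a contradiction. ∎

*Proof of Theorem 2.2.* Write $N=N(\Gamma^{-7})$. If $t_j$, with $j\ge1$, occurs among $\theta_0,\dots,\theta_k$, then Lemmas 2.1 and 2.6 give
$$\varphi_k-\varphi_*\le\Gamma|t_j-t_{j-1}|\le\exp(-c\tau^{j-1}). \tag{7}$$

In case (a), we may take $j=k-N$ once $k>N$. Moreover, every iterate with $|\theta_k|\le\Gamma^{-7}$ equals $t_j$ for some $j\ge k-N$. Absorbing $c$ into $k_0$ proves (a).

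In case (b), let $n_\pm$ count the members of the two subsequences among $\theta_0,\dots,\theta_k$, and let $\tau_\pm=1+2/m_\pm$. At most two iterates equal $0$, so $n_++n_-\ge k-N-1$. By the definition of $\rho$, one of the signs satisfies $\tau_\pm^{n_\pm}\ge\rho^{k-N-1}$. For that sign, $n_\pm\ge2$ as soon as $k-N$ exceeds a constant depending only on $m_\pm$.

Take $j=n_\pm-1$. Since $\tau_\pm\le3$, (7) and Lemma 2.6 bound both $\varphi_k-\varphi_*$ and $|t_j|$ by $\exp(-\frac c9\rho^{k-N-1})$. This proves (b). ∎

## 3. The Crawford number

Let $H$ be as in (1), with $\|A\|\le1$ and $\gamma=\gamma(A)>0$. Algorithm 1 is run on a full period, so Lemma 2.1(c) applies to every maximizer. We use the identity
$$e^{-\imath\theta}A=H(\theta)+\imath H'(\theta). \tag{8}$$
It implies $\|H\|,\|H'\|\le1$. In sections 3.1 and 3.2, we rotate $A$ so that $\theta_*=0$ is a maximizer, and take $\Omega=[-\pi,\pi]$.

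### 3.1. Estimates for the objective function

**Lemma 3.1.**

(a) *$\varphi(\theta)\le\gamma\cos\theta$. In particular, the maximizer is unique and $m_\pm\le2$.*

(b) *$\varphi_k\cos\theta_k\ge\gamma$ for $k\ge1$.*

(c) *If the two smallest eigenvalues of $H(0)$ differ by $\delta>0$, then (A1), (A2), and (S) hold with $m=2$ and $\Gamma=32/(\gamma\delta)$.*

*Proof.* Lemma 2.1(c) with $\mathcal V=\mathbb C^n$, together with (8), gives a unit vector $x$ with $x^HAx=\gamma$. Then $\varphi(\theta)\le x^HH(\theta)x=\gamma\cos\theta$, which is (a). With $\mathcal V=\mathcal V_{k-1}$ we obtain instead $x^HAx=\varphi_ke^{\imath\theta_k}$. Its real part is $x^HSx\ge\gamma$, which is (b).

For (c), note that $\gamma\le1$ and $\delta\le2$. For complex $|\theta|\le\delta/16$ we have $\|H(\theta)-H(0)\|\le e^{|\theta|}-1\le\delta/8$. Let $\Pi(\theta)$ be the Riesz projector for the circle of radius $\delta/2$ about $\gamma$. A Neumann series gives $\|\Pi(\theta)-\Pi(0)\|\le1/3$. If $v$ is a unit eigenvector of $H(0)$ for $\gamma$, then
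$$u(\theta)=\Pi(\theta)v\big/\sqrt{v^H\Pi(\theta)v} \tag{9}$$
is analytic on this disc, has norm at most $2$, and is a unit eigenvector for real $\theta$. This proves (A1), and (A2) follows from (a).

On $I$ the gap is at least $3\delta/4$, and $\varphi\ge\gamma/2$. The function $s\mapsto u(\theta)^HH(s)u(\theta)$ touches $\varphi$ from above at $s=\theta$, where its second derivative is $-\varphi(\theta)$. Thus $\varphi''\le-\gamma/2$ on $I$. With $\varphi'(0)=0$, this proves (S). ∎

### 3.2. Iteration bounds from an arbitrary angle

The estimate (3) can now be replaced by a logarithmic one. We use the potential "value times slope" from Radzik's analysis of Newton's method [10].

**Lemma 3.2.** *For $0<r\le1$, $\ N(r)\le7+5\log_2(1/\gamma)+3\log_2(1/r)$.*

*Proof.* For $i\ge1$, Lemma 3.1(b) gives $\cos\theta_i\ge\gamma$. Put $t_i=\tan\theta_i$, so that $\sqrt{1+t_i^2}\le1/\gamma$. The functions
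$$F(t)=\gamma\sqrt{1+t^2}-\lambda_{\min}(S+tK),\qquad F_i(t)=\gamma\sqrt{1+t^2}-v_i^H(S+tK)v_i$$
are convex, and $F_i\le F$ with equality at $t_i$. Hence $g_i=F_i'(t_i)$ is a subgradient of $F$ at $t_i$. Put $f_i=F(t_i)$.

We have $F(0)=0$, and Lemma 3.1(a) gives $F(t)\ge\gamma(\sqrt{1+t^2}-1)$. For $t_i>0$ it follows that
$$\gamma^2t_i^2/2\le f_i\le2/\gamma,\qquad f_i/t_i\le g_i\le2. \tag{10}$$

Let $j>i$ with $t_i,t_j>0$. Lemma 2.1(a) and (b) give $F_i(t_j)\le0$, so $t_i-t_j\ge f_i/g_i$ by convexity. Therefore
$$f_i\ge f_j+g_j(t_i-t_j)\ge f_j+g_jf_i/g_i.$$
This says $f_j/f_i+g_j/g_i\le1$, which implies $f_jg_j\le f_ig_i/4$.

By (10), the $l$th positive member $t$ of $t_1,t_2,\dots$ satisfies $\gamma^4t^3/4\le4^{2-l}/\gamma$. So at most $\log_4(64\gamma^{-5}r^{-3})$ of the angles $\theta_1,\theta_2,\dots$ exceed $r$. Negative angles are treated symmetrically. Adding one for $\theta_0$ finishes the proof. ∎

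From now on, $\sigma=1+\sqrt2$.

**Theorem 3.3** (iteration bounds). *Let $\|A\|\le1$, $\gamma=\gamma(A)>0$, and $0<\varepsilon\le1/e$. Every run of Algorithm 1 has the following properties.*

(a) *Whatever the eigenvalue multiplicities, $\varphi_k-\gamma\le\varepsilon$ for $k\ge11+5\log_2(1/\gamma)+3\log_2(1/\varepsilon)$.*

(b) *If $\lambda_{\min}(H(\theta_*))$ is simple with gap $\delta$, then $\varphi_k-\gamma\le\varepsilon$ for*
$$k\ge\log_\sigma\ln\frac1\varepsilon+C\ln\frac4{\gamma\delta},$$
*where $C$ is an absolute constant.*

(c) *Under (M), Theorem 2.2(b) holds with $\rho\ge\sqrt2$. If both one-sided derivatives at $\theta_*$ are nonzero, it holds with $\rho=\sqrt3$.*

*In all cases, $\sin^2(\theta_k-\theta_*)\le2(\varphi_k-\gamma)/\gamma$ for $k\ge1$.*

*Proof.* In (a), Lemma 3.2 shows that two of $\theta_0,\dots,\theta_k$ lie in $[-\varepsilon/2,\varepsilon/2]$, and Lemma 2.1 gives the claim. Part (b) follows from Theorem 2.2(a), Lemma 3.1(c), and Lemma 3.2 with $r=\Gamma^{-7}$. Part (c) follows from $m_\pm\le2$. Finally, Lemma 3.1(b) gives $\sin^2\theta_k\le1-\gamma^2/\varphi_k^2\le2(\varphi_k-\gamma)/\gamma$. ∎

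### 3.3. Optimality of the orders

Consider deterministic algorithms that know $n$ and access $A$ only through two kinds of adaptively chosen calls.

* An *evaluation* at an angle $\theta$ returns $\lambda_{\min}(H(\theta))$ and some corresponding unit eigenvector.
* A *product* with an arbitrary $x\in\mathbb C^n$ returns $Ax$ and $A^Hx$.

A *$(k,L)$-method* makes $k$ evaluations, never makes more than $L$ products in a row, and outputs a number $\widehat\gamma$. All other computation is free. Algorithm 1 with output $\varphi_k$ is a $(k,1)$-method.

We use two classes of matrices with $\|A\|\le1$ and $\gamma(A)\ge1/30$.

* In $\mathcal C_1$, the eigenvalue $\varphi(\theta_*)$ is simple with gap at least $1/60$.
* In $\mathcal C_2$, it is double and $m_+=m_-=1$. Moreover, (A1), (A2), and (M) hold around $\theta_*$ with $\Gamma=\Gamma_0$, a sufficiently large absolute constant.

**Theorem 3.4** (lower bounds). *There is an absolute constant $C$ with the following property. For every $(k,L)$-method and every $n\ge3(L+1)(k+1)+5$, there are $n\times n$ matrices $A_1\in\mathcal C_1$ and $A_2\in\mathcal C_2$, and correct answers to the calls, for which the respective outputs satisfy*
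$$|\widehat\gamma-\gamma(A_1)|\ge\exp\big(-C(L+1)(1+\sqrt2)^k\big),$$
$$|\widehat\gamma-\gamma(A_2)|\ge\exp\big(-C(L+1)(k+1)(\sqrt3)^k\big).$$

By Lemmas 3.1 and 3.2, the number $k_0$ in Theorem 2.2 is bounded by an absolute constant on both classes. The upper and lower bounds therefore combine as follows.

**Corollary 3.5.** *Fix $L\ge1$. As $\varepsilon\to0$, the least $k$ for which a $(k,L)$-method guarantees error at most $\varepsilon$ in all dimensions is*
$$\log_{1+\sqrt2}\ln(1/\varepsilon)+O(1)\ \text{ on }\mathcal C_1,\qquad (1+o(1))\log_{\sqrt3}\ln(1/\varepsilon)\ \text{ on }\mathcal C_2.$$
*Algorithm 1 attains both from any starting angle.*

### 3.4. Proof of Theorem 3.4

We construct an adversary that keeps the optimal angle away from the queries. Two classical ideas enter. Perturbations that vanish at earlier queries underlie the order barriers for scalar iterations [1]. Choosing an orthonormal basis during the run is the device used in lower bounds for matrix-vector products [9]. Here the perturbations must preserve entire eigenvectors as well as the form (1). We achieve this by varying the measure in a multiplication operator.

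Let $d\nu=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$, let $J=[\pi/6,\pi/3]$, and let $\eta>0$ be a sufficiently small absolute constant. A *weight* is a continuous real function $w$ with $\int w\,d\nu=1$ and $\|w-1\|_\infty\le\eta$. Define an operator on $L^2(w\,d\nu)$ and a function of $z>1$ by
$$(B_wf)(x)=-\int fw\,d\nu-\imath xf(x),\qquad M_w(z)=\int\frac{w(x)\,d\nu(x)}{z-x}.$$
Then $\|B_w\|\le2$, and the Hermitian part of $e^{-\imath\theta}B_w$ is
$$f\mapsto-\cos\theta\int fw\,d\nu-\sin\theta\;xf. \tag{11}$$

We have $M_1(z)=(z^2-1)^{-1/2}$. Hence, for $\theta\in J$, the equation $M_w(z)=\tan\theta$ has a unique solution $z_w(\theta)\in[1.1,2.1]$. By the implicit function theorem, $z_w=1/\sin\theta+O(\eta)$ in $C^2(J)$. Substitution shows that $1/(z_w(\theta)-x)$ is an eigenfunction of (11) with eigenvalue
$$\lambda_w(\theta)=-z_w(\theta)\sin\theta=-1+O(\eta)\quad\text{in }C^2(J). \tag{12}$$
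On functions orthogonal to the constants, the Rayleigh quotient of (11) is at least $-\sin\theta$. So $\lambda_w(\theta)$ is simple, and the rest of the spectrum is at least $-\sin\theta$.

**Lemma 3.6** (undetectable perturbations). *Let $N\ge0$ be an integer and $w$ a weight with $\|w-1\|_\infty\le\eta(1-2^{-N})$. For nodes $\vartheta_1,\dots,\vartheta_p\in J$ with $p\le N$, put*
$$q(x)=\prod_{i=1}^p(z_w(\vartheta_i)-x),\qquad \mathcal R=\{P/q: P\text{ a polynomial of degree}\le N\}.$$
*Let $\ell(\theta)$ be either $1$ or $\theta-\theta^\circ$, where $\theta^\circ\in J$. Then there are weights $w_s=w+s\widetilde w$, $0\le s\le1$, with $\|w_s-1\|_\infty\le\eta(1-2^{-N-1})$, such that:*

(i) *The inner product of $L^2(w_s\,d\nu)$ on $\mathcal R$ and the numbers $z_{w_s}(\vartheta_i)$ do not depend on $s$.*

(ii) *On $J$, the function $g_s=\partial_s\lambda_{w_s}$ has the form*
$$g_s(\theta)=h_s(\theta)\,\ell(\theta)\prod_{i=1}^p(\theta-\vartheta_i)^2,$$
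*where $|h_s|\ge e^{-C_0(N+1)}$, $|h_s'|\le C_0(N+1)|h_s|$, and $|g_s'|\le C_0$. Here $C_0\ge1$ is an absolute constant and primes denote $\theta$-derivatives.*

*Proof.* Let $\omega(z)=z-\sqrt{z^2-1}$. The Chebyshev polynomials satisfy
$$\int\frac{T_j(x)\,d\nu(x)}{z-x}=\frac{\omega(z)^j}{\sqrt{z^2-1}}.$$
If $\ell=1$, put $T=T_{2N+1}$ and $\chi=1$. Otherwise put $\omega^\circ=\omega(z_w(\theta^\circ))$, $T=T_{2N+2}-\omega^\circ T_{2N+1}$, and $\chi=\omega-\omega^\circ$. Define
$$\widetilde w=\eta\,20^{-N-1}q^2T.$$
Since $|q|\le3.1^N$ and $|T|\le2$ on $[-1,1]$, we have $\|\widetilde w\|_\infty\le\eta2^{-N-1}$.

The polynomial $T$ is $\nu$-orthogonal to all polynomials of degree at most $2N$. So the inner product on $\mathcal R$ is unchanged. As $1\in\mathcal R$, the total mass is unchanged too. Orthogonality to $(q(x)^2-q(z)^2)/(z-x)$ gives
$$\widetilde M(z):=\int\frac{\widetilde w\,d\nu}{z-x}=\eta\,20^{-N-1}q(z)^2\,\frac{\omega(z)^{2N+1}\chi(z)}{\sqrt{z^2-1}}. \tag{13}$$
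Write $z_s=z_{w_s}$. By (13), $z_s(\vartheta_i)$ is independent of $s$, and so is $z_s(\theta^\circ)$ when $\ell\ne1$. This proves (i).

Differentiating $M_{w_s}(z_s)=\tan\theta$ with respect to $s$ gives
$$g_s=\sin\theta\;\widetilde M(z_s)\big/\partial_zM_{w_s}(z_s).$$
The bound on $g_s'$ follows from $\|\widetilde w\|_\infty\le\eta$.

Now insert (13). Write each $z_s(\theta)-z_s(\vartheta_i)$ as $\theta-\vartheta_i$ times a divided difference, and treat $\chi(z_s(\theta))$ likewise if $\ell\ne1$. The functions $z_s$ and $\omega\circ z_s$ are uniformly bounded in $C^2(J)$, and their first derivatives are bounded away from zero. Thus $h_s$ is $\eta20^{-N-1}$ times a product of $O(N+1)$ factors, each uniformly bounded away from zero and with uniformly bounded derivative. This proves (ii). ∎

*Proof of Theorem 3.4.* We construct matrices of norm at most $15$. Dividing them by $15$ gives members of the two classes.

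**Step 1: the model operators.** Let $\zeta=e^{\imath\pi/4}$, $\psi=\theta-\pi/4$, and $Z=12\zeta\operatorname{diag}(\imath,-\imath,1)$. For $\mathcal C_1$ and $\mathcal C_2$, respectively, we use
$$\widehat A=2\zeta I+(B_w\oplus Z),\qquad \widehat A=2\zeta I+\big((B_{w_+}+\imath\zeta I)\oplus(B_{w_-}-\imath\zeta I)\oplus Z\big).$$
We call the $L^2$ summands *blocks*. For $\theta\notin J$ modulo $2\pi$, we have $\min\{-12|\sin\psi|,12\cos\psi\}<-3$. So the smallest eigenvalue at such an angle comes from $Z$, whatever the weights. For $\theta\in J$, the smallest eigenvalues of the blocks are
$$\phi=2\cos\psi+\lambda_w,\qquad\text{respectively}\qquad \phi_\pm=2\cos\psi\pm\sin\psi+\lambda_{w_\pm}.$$
By (12), the following hold on $J$:
$$1\le-\phi''\le3,\qquad 1\le(\phi_+-\phi_-)'\le3,\qquad \pm\phi_\pm'\ge0.4. \tag{14}$$

Let $\theta_*$ be the zero of $\phi'$, respectively of $\phi_+-\phi_-$. Let $\gamma$ be $\phi(\theta_*)$, respectively $\phi_\pm(\theta_*)$. Then $\theta_*=\pi/4+O(\eta)$ and $\gamma=1+O(\eta)$. At $\theta_*$ the remaining spectrum is at least $\gamma+1/4$, since $1-\sin(\pi/4)>1/4$. By (8) and (14), some unit vector $f$ in the eigenspace for $\gamma$ satisfies
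$$\langle\widehat Af,f\rangle=\gamma e^{\imath\theta_*}. \tag{15}$$

**Step 2: answering the calls.** All weights start at $1$. Let $N$ be the number of calls answered so far. Each block has a list of nodes, initially empty, and hence a space $\mathcal R$ as in Lemma 3.6. Let $\mathcal W$ be the direct sum of these spaces and $\mathbb C^3$.

The adversary maintains an isometry $U:\mathcal W\to\mathbb C^n$ and a subspace $\mathcal Y\perp U\mathcal W$, initially zero. Each call increases $N$ by one and adds at most one node, so it enlarges $\mathcal W$. The isometry is then extended with range orthogonal to $\mathcal Y$.

For a product with $x$, first enlarge $\mathcal Y$ by at most one dimension so that $x=Uf+y$ with $f\in\mathcal W$ and $y\in\mathcal Y$. After $N$ is increased, $\mathcal W$ contains $\widehat Af$ and $\widehat A^Hf$. Return $U\widehat Af+2\zeta y$ and $U\widehat A^Hf+2\bar\zeta y$.

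Let $\theta_0,\dots,\theta_{k-1}$ be the evaluation angles. If $\theta_j\notin J$, answer from $Z$ and replace $\theta_j$ by $\pi/6$ in the bookkeeping below. Steps 4 and 5 specify radii $r_0,\dots,r_k$ with $r_{j+1}\le r_j/5$. Evaluation $j$ is handled as follows.

1. If $|\theta_*-\theta_j|<r_j$, change one weight along a path from Lemma 3.6 until $|\theta_*-\theta_j|=r_j$ for the first time. Steps 4 and 5 show that this is possible.
2. Add $\theta_j$ to the nodes of the block. If there are two blocks, use the one with the smaller value $\phi_\pm(\theta_j)$.
3. Return the smallest eigenvalue of the current model and the image under $U$ of a corresponding unit eigenvector in $\mathcal W$.

After all calls, we make one further change of weight that moves $\theta_*$ by at most $r_k$. The hypothesis of Lemma 3.6 on $\|w-1\|_\infty$ always holds, because $N$ increases between changes.

Change $j$ moves $\theta_*$ by at most $2r_j$, and $\sum_{j>i}2r_j\le r_i/2$. So at all times after evaluation $i$, the angle $\theta_*$ stays on the same side of $\theta_i$, and
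$$|\theta_*-\theta_i|\ge r_i/2. \tag{16}$$

By Lemma 3.6(i), the changes preserve the isometry $U$, all answered products, and all answered eigenpairs. These eigenpairs also remain the smallest ones. With two blocks, this is because the sign of $(\phi_+-\phi_-)(\theta_i)$ is that of $\theta_i-\theta_*$.

**Step 3: passing to matrices.** Take the model just before or just after the final change. Enlarge $\mathcal W$ by the one or two block eigenfunctions at $\theta_*$, and extend $U$ once more. There is room for all extensions, because $N+1\le(L+1)(k+1)$ and $\dim\mathcal W+\dim\mathcal Y\le3(N+1)+5$.

On $U\mathcal W$, let $A$ be the compression of $\widehat A$ to $\mathcal W$, transported by $U$. On the orthogonal complement, let $A=2\zeta I$. Compression cannot lower the smallest eigenvalue, and the added eigenvalue $2\cos\psi$ lies above every answer. Thus all answers are correct for $A$.

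We have $\lambda_{\min}(H(\theta_*))=\gamma$, so (15) shows that $\gamma(A)=\gamma$ with optimal angle $\theta_*$. The gap $1/4$ at $\theta_*$ persists. In the first case, this gives $A/15\in\mathcal C_1$.

In the second case, each compressed block has the simple eigenvalue $\gamma$ at $\theta_*$, with gap at least $1/4$ and derivative $\phi_\pm'(\theta_*)$. The construction (9) applies to each block. It gives bounded analytic eigenvectors on a disc of absolute radius, and hence absolute bounds on the second derivatives of the two branches. Together with (14), this yields (A1), (A2), and (M) with an absolute $\Gamma_0$. So $A/15\in\mathcal C_2$.

The method gives the same output for the matrices obtained before and after the final change. On one of them, its error is at least half the change in $\gamma$. It remains to choose the radii, justify the moves, and bound this change from below.

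Put $E_j=C_0(L+1)(j+1)$ and $D=D_0(L+1)$, where $D_0$ is a sufficiently large absolute constant. At change $j$, including the final change $j=k$, we have $C_0(N+1)\le E_j$.

**Step 4: the class $\mathcal C_1$.** Set $r_j=\exp(-D(\sigma^{j+1}-1))$ for $j\ge-1$. Since $\sigma-1=\sqrt2$, summing a geometric series gives, for $j\ge0$,
$$r_j=e^{-D(2j+\sqrt2)}\,r_{j-1}\prod_{i=0}^{j-2}r_i^2. \tag{17}$$
Also $r_j\le r_{j-1}^\sigma$ and $r_j\le e^{-D(j+1)}$. Because $\sigma>2$, a large $D_0$ ensures that
$$E_j+\sum_{i=0}^{j-2}\frac4{r_i}\le\frac1{2\sqrt{r_{j-1}}}\qquad(j\ge1). \tag{18}$$

Let $\theta^\circ$ be the value of $\theta_*$ before change $j<k$, so that $|\theta^\circ-\theta_j|<r_j$. Choose $\ell=1$ if $j\ge1$ and $|\theta^\circ-\theta_{j-1}|\le\sqrt{r_{j-1}}$. Otherwise choose $\ell=\theta-\theta^\circ$.

Suppose, for a contradiction, that $\theta=\theta_*(s)$ stays in $(\theta_j-r_j,\theta_j+r_j)$ for all $s\in[0,1]$. Then $|\theta-\theta^\circ|<2r_j$, and (16) holds along the path. Put
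$$Q=h_s(\theta)\prod_{i<j}(\theta-\theta_i)^2,\qquad \Sigma=\frac{h_s'(\theta)}{h_s(\theta)}+\sum_{i<j}\frac2{\theta-\theta_i}.$$

* If $\ell=1$, then $g_s'(\theta)=Q\Sigma$ and $|\theta-\theta_{j-1}|\le2\sqrt{r_{j-1}}$. By (16) and (18), the last term of $\Sigma$ dominates, and $|\Sigma|\ge1/|\theta-\theta_{j-1}|$.
* If $\ell=\theta-\theta^\circ$, then $g_s'(\theta)=Q\,(1+(\theta-\theta^\circ)\Sigma)$. By (18) with index $j+1$, we have $|(\theta-\theta^\circ)\Sigma|\le\sqrt{r_j}\le1/2$. For $j\ge1$ we also have $|\theta-\theta_{j-1}|\ge\sqrt{r_{j-1}}/2$.

In either case, (16) and (17) give
$$|g_s'(\theta)|\ge e^{-E_j}4^{-j-1}r_{j-1}\prod_{i=0}^{j-2}r_i^2\ge6r_j.$$
Now $d\theta_*/ds=-g_s'(\theta_*)/\phi''(\theta_*)$. By (14), $\theta_*$ moves monotonically with speed at least $2r_j$. It therefore cannot stay in an open interval of length $2r_j$, and the required move is possible.

For the final change, take $\ell=1$ and $0\le s\le r_k/C_0$. Since $|d\theta_*/ds|\le C_0$, the angle moves by at most $r_k$. Moreover,
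$$\Big|\frac{d\gamma}{ds}\Big|=|g_s(\theta_*)|\ge e^{-E_k}\prod_{i=0}^{k-1}(r_i/2)^2\ge r_k^2.$$
So $\gamma$ changes by at least $r_k^3/C_0$. This proves the first bound.

**Step 5: the class $\mathcal C_2$.** Just before change $j$, let $a_\pm$ be the sum of $\ln(1/r_i)$ over the nodes $\theta_i$ of the block with that sign. Set
$$r_j=\exp\big(-D(j+1)-2\min\{a_+,a_-\}\big).$$
The sums $a_\pm$ never decrease, so $r_{j+1}\le e^{-D}r_j$.

Perturb the block with the smaller sum, using $\ell=1$. As long as $\theta_*$ has moved by at most $2r_j$, (14) and (16) give
$$\Big|\frac{d\theta_*}{ds}\Big|\ge\frac{|g_s(\theta_*)|}3\ge\frac13e^{-E_j}4^{-j}e^{-2\min\{a_+,a_-\}}\ge2r_j.$$
Hence the required moves are possible, and the final change can move $\theta_*$ by exactly $r_k$. Since $\gamma$ is the value of the unperturbed branch at $\theta_*$, (14) shows that it then changes by at least $0.4\,r_k$.

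To estimate $r_k$, put $b_\pm=a_\pm+D(k+1)$. For $j\le k$ we have $\ln(1/r_j)\le2\min\{b_+,b_-\}$. So each evaluation at most triples one of $b_\pm$ and leaves the other unchanged. After $k$ evaluations, $b_+b_-\le3^kD^2(k+1)^2$, and therefore
$$\ln(1/r_k)\le2\sqrt{b_+b_-}\le2D(k+1)3^{k/2}.$$
This proves the second bound. ∎

## 4. Conclusions

For a unique interior maximizer, the basic subspace method has an explicit superlinear order from every starting point, provided that the smallest eigenvalue is simple in a punctured neighborhood. For the Crawford number, its orders $1+\sqrt2$ at a simple eigenvalue and $\sqrt3$ at a kink with nonzero one-sided derivatives are the best that a deterministic algorithm can guarantee in the model of section 3.3.

We have not shown that the other orders in Theorem 2.2 are sharp, or that the additive term in Theorem 3.3(b) is optimal. The lower bounds do not cover randomized algorithms or algorithms that also solve linear systems with $H(\theta)$.
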